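# The Exact Boundary for Change Point Detection in High-dimensional Linear Models with Unknown Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, with the exact constant, how weak a sparse change in a high-dimensional linear model can be and still be detected. The design is standard Gaussian, the dimension is at least proportional to the sample size, and the coefficient vector may be dense. The noise law is unknown and need not have a mean. The boundary is that of the Gaussian sequence model with a different noise level. This level is the inverse Fisher information of the noise after convolution with a Gaussian whose variance solves a scalar equation. Above the boundary, one algorithm running in nearly linear time consistently estimates the number and locations of the changes. Below it, no procedure can detect or locate a change, even with knowledge of the noise law. The two bounds match for all Student laws, including the Cauchy law, and for all log-concave laws with Lipschitz score.

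*Keywords:* High dimensions, Change point detection, Heavy tail, Detection boundary, Composite quantile regression, Fisher information

## 1. Introduction

Regression data collected over time may have both structural breaks and heavy-tailed errors. We study independent observations from the model

$$Y_i=X_i^\top\beta_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in\mathbb R^p$ and the errors have an unknown density $f$. The coefficients are constant between change points $0=\eta_0<\eta_1<\dots<\eta_M<\eta_{M+1}=n$. Write $\delta_m=\beta_{\eta_m+1}-\beta_{\eta_m}$ and $\Delta_m=\eta_m-\eta_{m-1}$. The *energy* of the $m$th change is

$$\mathcal E_m=\frac{\Delta_m\Delta_{m+1}}{\Delta_m+\Delta_{m+1}}\,\|\delta_m\|^2 .$$

Under light tails, the energy needed to detect a highly sparse change with $s$ nonzero entries is of order $s\log p$, up to logarithmic factors. See [21] for sparse coefficients and [8, 13] for dense ones. Heavy tails have been handled by truncation [9] and by composite quantile regression (CQR) [18, 24].

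Yang, Zhang and Liu [24] ask for change point methods that tolerate heavy tails and give up no efficiency under light tails. They choose CQR because of its classical relative efficiency [26]. Efficiency is a matter of constants, however, and the results above leave the constants unspecified. Exact constants are known for changes in Gaussian means [7, 23], and for testing a sparse Gaussian regression without a nuisance vector [1, 17]. We know of none for Model (1.1).

We find the constant. Suppose that $p/n\to\gamma$, $\|\beta_1\|^2\le\rho$ and $s=p^{a+o(1)}$ with $a<1/2$. Let $I(u)$ be the Fisher information of $f*N(0,u)$. The critical energy is

$$\frac{2r_*(a)\,s\log p}{I(u_*)},\qquad\text{where}\quad u_*I(u_*)=\gamma\,(1-u_*/\rho), \tag{1.2}$$

and $r_*$ is the boundary of Ingster [16] and Donoho and Jin [11].

Our contributions are the following. (**i**) One algorithm attains (1.2) without knowing $f$, $\rho$, $s$ or $M$. It uses composite quantile scores whose weights are learned and may be negative. (**ii**) A matching lower bound holds for each fixed $f$ in a class containing the Gaussian, logistic, Student and Cauchy laws. In this setting robustness therefore costs nothing, even in the constant. (**iii**) When the coefficients can be estimated consistently, as in the sparse regime of [24], the boundary is (1.2) with $u_*=0$.

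Several ingredients come from earlier work. Gaussian-smoothed Fisher information is known to govern *estimation* when $p\asymp n$ [4, 5, 12]. Our fit is an approximate message passing (AMP) iteration [20], a technique applied to composite quantile losses in [25]. Projecting held-out data on an estimated direction follows [22], and the lower bound builds on soft covering [15].

Two arguments carry these tools to changes of vanishing size, which AMP limit theorems do not resolve. A pair-swapping identity gives the drift of an in-sample CUSUM statistic. A sequential second moment argument turns a bound on Fisher information into the sharp detection threshold.

Section 2 introduces the scores and Section 3 the algorithms. Section 4 states the results, and Section 5 summarizes them. All proofs are in the Appendix.

We write $\Lambda=\log p$, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the entrywise product. The matrix $X$ has rows $X_i^\top$. The variable $Z$ is standard normal and independent of everything else, with density $\phi$ and distribution function $\Phi$. Scalar functions act on vectors entrywise. "With high probability" means with probability tending to one.

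## 2. Preliminary

Let $f_u$ and $F_u$ be the density and distribution function of $\varepsilon+\sqrt uZ$. Put

$$\ell_u=-f_u'/f_u,\qquad \ell=\ell_0,\qquad I(u)=\int\ell_u^2f_u .$$

We use some standard facts. The score of a sum of independent terms is the conditional expectation of the score of one term. When $I(0)<\infty$, the function $I$ is continuous and nonincreasing on $[0,\infty)$. Also $\ell_u'\le1/u$ and $I(u)\le1/u$.

For $\gamma<\infty$, let $u_*(\rho)$ be the largest solution in $(0,\rho)$ of the equation in (1.2). It is nondecreasing in $\rho$. Set $u_*(\rho)=\rho$ if $\gamma=\infty$ or $\rho=0$. Write $I_*=I(u_*(\rho))$ and

$$r_*(a)=\begin{cases}(1-\sqrt a)^2,&0\le a\le1/4,\\ 1/2-a,&1/4\le a<1/2.\end{cases}$$

The derivative of a composite quantile loss is a constant plus a sum of step functions. We smooth the steps and allow arbitrary weights. Fix an enumeration $x_1,x_2,\dots$ of the rationals and let

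$$\mathcal H_K=\operatorname{span}\{1,\Phi(\cdot-x_1),\dots,\Phi(\cdot-x_K)\}.$$

Given residuals $z\in\mathbb R^n$, we choose the weights by score matching [10]:

$$\widehat\psi=\arg\min_{\psi\in\mathcal H_K}\sum_{i=1}^n\{\psi(z_i)^2-2\psi'(z_i)\}. \tag{2.1}$$

The population version of (2.1) under $f_u$ is the projection $\bar\psi$ of $\ell_u$ on $\mathcal H_K$ in $L^2(f_u)$. It satisfies

$$\int\bar\psi^2f_u=\int\bar\psi'f_u=:I_K(u)>0.$$

The Fourier transform of $\phi$ has no zeros. Hence the generators are linearly independent and $\bigcup_K\mathcal H_K$ is dense in $L^2(f_u)$. By Dini's theorem,

$$I_K\uparrow I\quad\text{uniformly on bounded intervals}. \tag{2.2}$$

## 3. Methodology

### 3.1. Composite score algorithm

The first algorithm ignores the time order. It alternates between fitting the score and shrinking the coefficient estimate.

**Algorithm 1** (Composite scores).

*Input:* $(X,Y)$ and $K$. Start from $\widehat\beta^0=0$ and $z^0=Y$. For $t=0,\dots,K$:

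1. Compute $\psi_t$ from $z^t$ by (2.1). Set $\widehat J_t=\|\psi_t(z^t)\|^2/n$ and $q^{K,t}=\psi_t(z^t)/\widehat J_t^{1/2}$.
2. Set $\widetilde\beta^t=\widehat\beta^t+X^\top\psi_t(z^t)/(n\widehat J_t)$ and $\widehat\theta_t=\{1-p/(n\widehat J_t\|\widetilde\beta^t\|^2)\}_+$.
3. Set $\widehat\beta^{t+1}=\widehat\theta_t\widetilde\beta^t$ and $z^{t+1}=Y-X\widehat\beta^{t+1}+p\,\widehat\theta_t\psi_t(z^t)/(n\widehat J_t)$.

*Output:* the score vectors $q^{K,t}$. If the Gram matrix in (2.1) is singular, the remaining outputs are zero.

The scores have two exact symmetries. Permuting the observations permutes the scores. Replacing $X$ by $XO$, with $O$ orthogonal, leaves them unchanged.

**Remark 1.** The target score is $\ell_{u_*}$. It is monotone only when $f_{u_*}$ is log-concave, so negative weights are needed to approximate it under heavy tails.

### 3.2. Scanning algorithm

A *$K$-contrast* is a unit vector $c$ with $\sum_ic_i=0$ of the following form. For some integers $0\le k_1<k_2<k_3\le K$, it is a negative constant on $(nk_1/K,nk_2/K]$, a positive constant on $(nk_2/K,nk_3/K]$, and zero elsewhere.

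**Algorithm 2** (Scan and confirm).

*Input:* $(X,Y)$. Let $N=\lceil\log\log n\rceil$ and hold out every $N$th observation.

1. On the remaining sample, compute $T=\sum_ic_iq_i^{K,t}X_i$ for all $t\le K\le N$ and all $K$-contrasts $c$.
2. For each $T$ and each integer $1\le x\le3\sqrt\Lambda$, form the vector with entries $\operatorname{sign}(T_j)1\{|T_j|>x\}$. If it is nonzero, normalize it and add it to a list $\mathcal W$.
3. For each $c$, also add to $\mathcal W$ the coordinate vector at which $\sum_ic_i\Phi(Y_i)X_i$ is largest in modulus.
4. Cut the held-out sample into $N$ consecutive cells of $n_0=\lfloor n/N^2\rfloor$ points. Let $\mathcal G$ consist of the functions $1\{Y_i\le y\}$, $y\in\mathbb R$, and $\Phi(Y_i)X_i^\top w$, $w\in\mathcal W$. Write $\bar g_k$ for the average of $g$ over cell $k$.
5. Flag $k$ if $\sqrt{n_0}\sup_{g\in\mathcal G}|\bar g_{k+1}-\bar g_k|>\Lambda^{1/4}$.

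*Output:* one change point for each run of consecutive flagged indices, placed at the end of the first cell of the run.

The cost is $O(np(\log\log n)^5)$ arithmetic operations.

## 4. Main results

### 4.1. Basic assumptions and useful lemma

**Assumption 1** (Design and dimensions). The $X_i$ are i.i.d. $N(0,\mathrm I_p)$ and independent of the errors, and $p/n\to\gamma\in(0,\infty]$. Moreover $s=p^{a+o(1)}$ with $a\in[0,1/2)$, and $s\Lambda=o(\sqrt n)$.

**Assumption 2** (Underlying distribution). The errors are i.i.d. with a fixed positive density $f\in C^2$. It satisfies $|(\log f)''|\le C_f$ and $\mathbb E\log(1+|\varepsilon|)<\infty$.

**Assumption 3** (Coefficients). For constants $\rho>0$ and $\pi_0\in(0,1/2)$, we have $\|\beta_1\|^2\le\rho$, $\min_m\Delta_m\ge\pi_0n$ and $\|\delta_m\|_0\le s$. The largest jump $\bar\kappa=\max_m\|\delta_m\|$ is at most a fixed constant if $M=1$, and at most $n^{-1/4}$ if $M\ge2$.

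**Assumption 4** (Monotone information). The function $u\mapsto uI(u)$ is nondecreasing.

The condition $s\Lambda=o(\sqrt n)$ is automatic when $\gamma<\infty$. It makes jumps at the boundary $o(n^{-1/4})$, so Assumption 3 admits them.

Assumption 4 is used only for the lower bound. By Lemma 5 it holds for log-concave laws and for self-decomposable laws. The latter include every Student law [14], and Student laws also satisfy Assumption 2.

The following lemma reduces Step 1 of Algorithm 2 to a Gaussian sequence model.

**Lemma 1** (Gaussian approximation). Let Assumptions 1–3 hold, with $\|\beta_1\|$ convergent and $\bar\kappa\to0$. Fix $m$, write $\beta=\beta_{\eta_m}$, $\delta=\delta_m$ and $\kappa=\|\delta\|$, and suppose that $\beta^\top\delta=o(\kappa)$.

For every $\epsilon>0$ and every sufficiently large fixed $K$, there are $t\le K$ and $J\ge I_*-\epsilon$ with the following property. Let $c$ be a $K$-contrast supported in $(\eta_{m-1},\eta_{m+1}]$, and let $\omega=\sum_{i>\eta_m}c_i$. Then, on an enlarged probability space,

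$$\sum_ic_iq_i^{K,t}X_i=\widehat a\,\omega\delta+\widehat\sigma G+R .$$

Here $G\sim N(0,\mathrm I_p)$, the scalars satisfy $\widehat a\to\sqrt J$ and $\widehat\sigma\to1$ in probability, and

$$\|R\|=O_p\big(1+\sqrt n\,\kappa\bar\kappa+\sqrt n\,|\beta^\top\delta|\big).$$

### 4.2. Consistency above the boundary

Let $\Theta(r)$ be the set of coefficient sequences satisfying Assumption 3 in which every change has $\mathcal E_m\ge2rs\Lambda/I_*$. It includes the sequences with $M=0$.

**Theorem 2.** Under Assumptions 1 and 2, for every $r>r_*(a)$ and $\epsilon>0$, the output of Algorithm 2 satisfies

$$\inf_{\Theta(r)}\mathbb P\Big\{\widehat M=M,\ \max_{m\le M}|\widehat\eta_m-\eta_m|\le\epsilon n\Big\}\to1 .$$

### 4.3. Impossibility below the boundary

**Theorem 3.** Let Assumptions 1, 2 and 4 hold, and let $0<r<r_*(a)$. Let $\Theta_0$ be the part of $\Theta(r)$ with $M=0$. For $\xi\in(\pi_0,1-\pi_0)$, let $\Theta_\xi$ be the part with $M=1$ and $\eta_1=\lfloor\xi n\rfloor$. Then

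$$\inf_\varphi\Big\{\sup_{\Theta_0}\mathbb E\varphi+\sup_{\Theta_\xi}\mathbb E(1-\varphi)\Big\}\to1,$$

where the tests $\varphi$ may depend on $f,\rho,s,r$ and $\xi$. Moreover, for $\xi\ne\xi'$,

$$\liminf_{n\to\infty}\ \inf_{\widehat\eta}\ \sup_{\Theta_\xi\cup\Theta_{\xi'}}\mathbb P\{|\widehat\eta-\eta_1|\ge n|\xi-\xi'|/3\}\ge1/2 .$$

Detection and consistent localization thus have the same sharp threshold. Neither ignorance of $f$ nor the restriction to fast algorithms raises it.

**Corollary 4.** Let $\mathcal B_n\subset\mathbb R^p$ contain all $s$-sparse vectors of norm at most one. Suppose that some estimator based on $o(n)$ change-free observations is consistent in $\|\cdot\|$, uniformly over $\mathcal B_n$. Replace the condition $\|\beta_1\|^2\le\rho$ by $\beta_1\in\mathcal B_n$. Then Theorems 2 and 3 hold with $I_*=I(0)$ and without Assumption 4, provided Algorithm 2 is run after subtracting this pilot fit.

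The main example is the set of $d_0$-sparse vectors with $s\le d_0$ and $d_0\log p=o(n)$, where penalized quantile regression supplies the pilot.

### 4.4. Comparisons with related work

For Gaussian noise with variance $\sigma^2$, the effective variance is $1/I_*=\sigma^2+u_*$. When $\gamma=\infty$ it equals $\sigma^2+\rho$, the variance of the response, which is the noise level of covariance scanning [8]. When $\gamma<1$ and $\rho\to\infty$ it tends to $\sigma^2/(1-\gamma)$, the level that appears in complementary sketching [13]. Formula (1.2) connects these two cases and extends them to other noise laws.

The sufficient condition in [24] is, for some $\zeta>0$, an energy of order $Md_0^2\log^{1+\zeta}(n\vee p)$. In our setting, Corollary 4 replaces it by the exact value $2r_*(a)s\log p/I(0)$. The framework of [24] allows correlated non-Gaussian designs and short segments, which ours does not.

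The guarantees in [9] need a noise moment of order above one, and their signal requirement grows polynomially when the variance is infinite. They also allow heavy-tailed designs. Theorem 2 shows that, under Gaussian design, even Cauchy noise changes only the constant.

The exact asymptotics in [2, 3] describe particular estimators for jumps of constant size. The jumps at our boundary tend to zero.

## 5. Summary

The critical energy for a sparse change in Model (1.1) is given by (1.2), and learned composite quantile scores attain it without knowledge of the noise law.

The results require an isotropic Gaussian design, segments of length proportional to $n$, and a Lipschitz score, which excludes the Laplace law. When there are several changes, all must be small. Without Assumption 4 we prove only the upper bound. The tuning of Algorithm 2 is asymptotic, and we have not optimized its localization rate.

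## Appendix A. Useful lemmas

**Lemma 5** (Noise). Under Assumption 2:

(i) $\ell(\varepsilon)$ is centered and sub-Gaussian, and $f,f',f''$ are bounded.

(ii) $\chi^2(f_u\|f)=O(u^2)$ as $u\to0$.

(iii) $\|F_u-F_{u'}\|_\infty\gtrsim|u-u'|$ on bounded intervals.

(iv) Assumption 4 holds if $f$ is log-concave or self-decomposable.

**Lemma 6** (No change point). Let Assumptions 1 and 2 hold, and let $Y=X\beta+\varepsilon$ with $\|\beta\|^2\to\rho'\ge0$. For every $\epsilon>0$ and every sufficiently large fixed $K$, there are $t\le K$, a positive $J\ge I(u_*(\rho'))-\epsilon$ and $C<\infty$ such that $q=q^{K,t}$ has the following properties.

(i) $n^{-1}\sum_iq_i\ell(\varepsilon_i)\to\sqrt J$ in probability.

(ii) With high probability, for every $Y'$ with $\|Y'-Y\|\le\sqrt n/C$, the scores $q'$ computed from $(X,Y')$ satisfy

$$\|q'\|^2=n,\qquad\|q'\|_\infty\le C,\qquad\|q'-q\|\le C\|Y'-Y\|.$$

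**Lemma 7** (A useful direction). Let $s=p^{a+o(1)}$ with $a\in[0,1/2)$. Let $\mu$ be deterministic and $s$-sparse, with $\|\mu\|^2\ge2rs\Lambda$ and $r>r_*(a)$. Suppose that $T=(1+o_p(1))\mu+G+R$, where the factor is a scalar, $G\sim N(0,\mathrm I_p)$ and $\|R\|_\infty=o_p(\sqrt\Lambda)$. Then, with high probability, Step 2 of Algorithm 2 produces a vector $w$ with $w^\top\mu\gtrsim\sqrt\Lambda$.

**Lemma 8** (Information in the presence of the nuisance). Let Assumptions 1, 2 and 4 hold. Let $W=Xb+\varepsilon$, where $b\sim N(0,\rho'\mathrm I_p/p)$ is independent of $(X,\varepsilon)$ and $\rho'>0$. Let $\mathsf p$ be the density of $W$ given $X$, and put $S=-\nabla\log\mathsf p(W)$. For unit vectors $c$ with $\|c\|_\infty=O(n^{-1/2})$,

$$\mathbb E\Big(\|c\circ S\|-\sqrt{I(u_*(\rho'))}\Big)_+\to0 .$$

## Appendix B. Proof of main results

### Appendix B.1. Proof of Theorem 2

Take any sequence of parameters in $\Theta(r)$. It suffices to prove the conclusion along a further subsequence of every subsequence. We may therefore assume that $M$ is fixed and $\|\beta_1\|$ converges.

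**Step 1: reduction to one gap per change.** For $g\in\mathcal G$, let $\Gamma_m(g)$ be the difference between the means of $g$ after and before $\eta_m$, with $g$ held fixed. Step 2 will show that, with high probability,

$$\sqrt n\,\sup_{g\in\mathcal G}|\Gamma_m(g)|\gtrsim\Lambda^{1/3},\qquad m=1,\dots,M. \tag{B.1}$$

The list $\mathcal W$ is independent of the held-out data and has $O(N^5\sqrt\Lambda)$ elements. The variables $\Phi(Y_i)X_i^\top w$ are dominated by $|X_i^\top w|$, so they are uniformly sub-Gaussian. For the indicators, apply the Dvoretzky–Kiefer–Wolfowitz inequality to each of the at most two homogeneous parts of a cell. A union bound gives, with high probability,

$$\sqrt{n_0}\,\max_k\sup_{g\in\mathcal G}|\bar g_k-\mathbb E\bar g_k|\le\Lambda^{1/4}/2 .$$

On this event, $k$ is not flagged if cells $k$ and $k+1$ lie in one segment. Each change is straddled by one or two consecutive pairs of cells, whose expected differences sum to $\Gamma_m(g)$. Since $\Lambda^{1/3}/N\gg\Lambda^{1/4}$, (B.1) implies that one of these pairs is flagged. Hence $\widehat M=M$, and each location error is $O(n/N)$.

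**Step 2: proof of (B.1).** Removing the held-out points changes the sample size and the energies by factors $1-o(1)$, which we suppress. Fix $m$, use the notation of Lemma 1, and put

$$D=\big|\|\beta+\delta\|^2-\|\beta\|^2\big|.$$

Passing to a subsequence, there are three cases.

*Case 1: $\sqrt nD\ge\Lambda^{1/3}$.* The responses on the two sides have distribution functions $F_{\|\beta\|^2}$ and $F_{\|\beta+\delta\|^2}$. Lemma 5(iii) gives (B.1).

From now on $\sqrt nD<\Lambda^{1/3}$. By Stein's identity,

$$\mathbb E\{\Phi(Y_i)X_i\}=\chi(\|\beta_i\|^2)\beta_i,\qquad\chi(u)=\mathbb E\phi(\varepsilon+\sqrt uZ).$$

The function $\chi$ is positive and Lipschitz. The jump of this mean vector is therefore

$$\chi(\|\beta+\delta\|^2)\,\delta+O(D), \tag{B.2}$$

with the error measured in Euclidean norm. It suffices to find $w\in\mathcal W$ with $\sqrt n|w^\top\delta|\gtrsim\sqrt\Lambda$.

Round $\eta_{m-1}$ up, $\eta_{m+1}$ down, and $\eta_m$ either way to multiples of $n/K$. For large fixed $K$, this gives a $K$-contrast supported in the two segments, with

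$$\omega^2\kappa^2\ge\{1-O(1/K)\}\,\mathcal E_m,\qquad\omega\asymp\sqrt n. \tag{B.3}$$

*Case 2: $n\kappa^2/(s\Lambda)\to\infty$.* By (B.2) and sub-Gaussianity,

$$\Big\|\sum_ic_i\Phi(Y_i)X_i-\omega\chi(\|\beta+\delta\|^2)\delta\Big\|_\infty=O_p(\sqrt\Lambda).$$

Also $\sqrt n\|\delta\|_\infty\ge\sqrt{n/s}\,\kappa\gg\sqrt\Lambda$. The coordinate selected in Step 3 of Algorithm 2 therefore has the required property.

*Case 3: $n\kappa^2=O(s\Lambda)$.* Now $\kappa=o(n^{-1/4})$, so $\sqrt n\kappa\bar\kappa\to0$. Since $2|\beta^\top\delta|\le D+\kappa^2$, we have $\sqrt n|\beta^\top\delta|=O(\Lambda^{1/3})$. Together with $\sqrt n\kappa\gtrsim\sqrt\Lambda$, this gives $\beta^\top\delta=o(\kappa)$.

Lemma 1 now applies, with $\|R\|=O_p(\Lambda^{1/3})$. Put $\mu=\sqrt J\,\omega\delta$. By (B.3), we can choose $K$ so that $\|\mu\|^2\ge2r's\Lambda$ for some $r'>r_*(a)$. Moreover $\|(\widehat\sigma-1)G\|_\infty=o_p(\sqrt\Lambda)$. Lemma 7 supplies the required $w$. ∎

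### Appendix B.2. Proof of Theorem 3

**Step 1: the priors.** Under Assumption 4 the root $u_*(\rho')$ is unique, and hence continuous in $\rho'$. Choose $0<\rho'<\rho$ and $I'>I(u_*(\rho'))$ so that

$$r'=rI'/I_*<r_*(a).$$

Put $\mu^2=2r\Lambda/I_*$, $V=s\mu^2$ and $d=\lfloor p/(s\Lambda)\rfloor=p^{1-a+o(1)}$.

Arrange the first $sd$ columns of $X$ in $s$ groups $(Z_{k1},\dots,Z_{kd})$. Let $X'$ contain the other $p'\sim p$ columns. Draw $b\sim N(0,\rho'\mathrm I_{p'}/p')$ and put $W=X'b+\varepsilon$.

Let $c$ be the unit vector with zero sum that is constant on each side of $\lfloor\xi n\rfloor$ and positive on the right. Draw $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,d\}$. Define

$$P_0:\ Y=W,\qquad\qquad P_1:\ Y=W+\mu\sum_{k=1}^sc\circ Z_{kj_k}.$$

Under $P_1$ the jump is $s$-sparse and has energy $V$. Because $V/n\to0$, the two priors lie in $\Theta_0$ and $\Theta_\xi$ with high probability.

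We show that the two laws of $(X,Y)$ have total variation distance tending to zero. Since $P_0$ does not depend on $\xi$, both assertions of the theorem follow.

**Step 2: a sequential second moment bound.** Let $\mathsf p_\tau$ be the density, given $X'$, of $W+\sqrt\tau\,c\circ g$, where $g\sim N(0,\mathrm I_n)$ is independent. Put $W_k=Y-\mu\sum_{l\le k}c\circ Z_{lj_l}$ and

$$L_{kj}=\frac{\mathsf p_{V-k\mu^2}(W_{k-1}-\mu\,c\circ Z_{kj})}{\mathsf p_{V-(k-1)\mu^2}(W_{k-1})},\qquad L_k=L_{kj_k}.$$

Write $\phi(\mathbf Z)$ for the joint density of the $sd$ columns. By telescoping, the density of $(Y,\mathbf Z,j_1,\dots,j_s)$ given $X'$ under $P_1$ is

$$\mathsf p_V(Y)\,\phi(\mathbf Z)\prod_k(L_k/d).$$

Define $Q$ by the conditional density

$$\mathsf p_V(Y)\,\phi(\mathbf Z)\prod_k\frac{L_k}{\sum_jL_{kj}} .$$

Summing over $j_s,j_{s-1},\dots,j_1$ in that order shows that $Q$ is a probability law. It also shows that, under $Q$, the data follow the null model with error densities $f_{Vc_i^2}$.

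By Lemma 5(ii), $\sum_i\chi^2(f_{Vc_i^2}\|f)=O(V^2/n)\to0$. The laws of $(X,Y)$ under $Q$ and $P_0$ are therefore asymptotically equal in total variation.

The likelihood ratio $dP_1/dQ$ is $\mathcal R=\prod_k(d^{-1}\sum_jL_{kj})$. Under $P_1$, condition on $\mathcal A=\sigma(X',W,(j_k,Z_{kj_k})_{k\le s})$. All $W_k$ are $\mathcal A$-measurable, and the unused columns remain independent standard Gaussian vectors. Each $L_{kj}$ with $j\ne j_k$ has conditional mean one. Thus

$$\mathbb E_{P_1}(\mathcal R\mid\mathcal A)\le\prod_k(1+L_k/d)\le\exp\Big(\sum_kL_k/d\Big).$$

Suppose that

$$\sum_kL_k/d\to0\quad\text{in }P_1\text{-probability}. \tag{B.4}$$

Then there are events $A_n\in\mathcal A$ with

$$\mathbb E_Q(\mathcal R1_{A_n})=P_1(A_n)\to1,\qquad\mathbb E_Q(\mathcal R^21_{A_n})\le1+o(1).$$

Hence $\mathcal R1_{A_n}\to1$ in $L^2(Q)$, and $\mathbb E_Q|\mathcal R-1|\to0$. It remains to prove (B.4).

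**Step 3: all $s$ ratios on one Brownian path.** Let $B$ be an $n$-dimensional Brownian motion independent of $(X',W)$. Represent $\mu Z_{kj_k}$ as $B_{k\mu^2}-B_{(k-1)\mu^2}$, so that $Y=W+c\circ B_V$. For $0\le\tau\le V$, set

$$U_\tau=Y-c\circ B_\tau,\qquad\mathcal L_\tau=\frac{\mathsf p_{V-\tau}(U_\tau)}{\mathsf p_V(Y)},\qquad S_\tau=-\nabla\log\mathsf p_{V-\tau}(U_\tau).$$

Then $L_k=\mathcal L_{k\mu^2}/\mathcal L_{(k-1)\mu^2}$. Let $\mathcal F_\tau$ be generated by $X'$, $Y$ and $B$ up to time $\tau$.

We have $U_\tau=W+c\circ(B_V-B_\tau)$, and the path of $B$ up to time $\tau$ is independent of $(X',W,U_\tau)$. Therefore $S_\tau=\mathbb E(S_V\mid\mathcal F_\tau)$. It follows that $(\|c\circ S_\tau\|-\sqrt{I(u_*(\rho'))})_+$ is a submartingale. By Lemma 8 and Doob's inequality, the event

$$\Omega=\Big\{\sup_{\tau\le V}\|c\circ S_\tau\|^2\le I'\Big\}$$

has high probability.

Consider the law under which $B$ is independent of $(X',Y)$, with the same marginals. The actual law has density $\mathcal L_V$ with respect to it. Under the independent law, the heat equation and Itô's formula give

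$$d\mathcal L_\tau=\mathcal L_\tau\,(c\circ S_\tau)^\top dB_\tau .$$

By Girsanov's theorem, under the actual law $\log\mathcal L=\mathcal N+\frac12\langle\mathcal N\rangle$. Here $\mathcal N$ is a continuous local martingale with $d\langle\mathcal N\rangle_\tau=\|c\circ S_\tau\|^2d\tau$.

For $0<\lambda\le1$, the process $\exp(\lambda\mathcal N-\lambda^2\langle\mathcal N\rangle/2)$ is a supermartingale. Applying this over the $k$th time interval gives

$$\mathbb E(L_k^\lambda1_\Omega)\le\exp\{\lambda(1+\lambda)\mu^2I'/2\}=p^{\lambda(1+\lambda)r'}.$$

Since $x\mapsto x^\lambda$ is subadditive,

$$\mathbb E\Big[\Big(\sum_kL_k/d\Big)^\lambda1_\Omega\Big]\le p^{\,a-\lambda(1-a)+\lambda(1+\lambda)r'+o(1)} .$$

Take $\lambda=1$ if $a\ge1/4$, and $\lambda=\sqrt a/(1-\sqrt a)$ if $0<a<1/4$. In both cases the exponent vanishes at $r'=r_*(a)$, so it is negative for our $r'$. If $a=0$, any small $\lambda>0$ makes it negative. This proves (B.4). ∎

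### Appendix B.3. Proof of Corollary 4

Compute the pilot $\check\beta$ from the first $o(n)$ observations, which precede $\eta_1$. Discard them and replace the other responses by $Y_i-X_i^\top\check\beta$. For any fixed $\rho>0$, with high probability the new model satisfies Assumption 3 conditionally on $\check\beta$. Since $I(u_*(\rho))\to I(0)$ as $\rho\to0$, Theorem 2 gives the upper bound.

For the lower bound, take $b=0$ in Appendix B.2. Then $S_V=\ell(\varepsilon)$, and the law of large numbers replaces Lemma 8. ∎

## Appendix C. Proofs of useful lemmas

### Appendix C.1. Proof of Lemma 1

Put $v=\delta/\kappa$, $\beta^0=\beta-(\beta^\top v)v$ and $\epsilon_n=\bar\kappa+|\beta^\top v|\to0$. Apply Lemma 6 to $Y^0=X\beta^0+\varepsilon$. This determines $t$ and $J\ge I_*-\epsilon$.

Let $q$ and $q^0$ be the scores computed from $Y$ and $Y^0$. Since $\|Y-Y^0\|=O_p(\sqrt n\epsilon_n)$,

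$$\|q-q^0\|=O_p(\sqrt n\,\epsilon_n). \tag{C.1}$$

Replace either score vector by zero if its supremum norm exceeds the constant $C$ of Lemma 6. This changes nothing with high probability and preserves both symmetries. Write $T=\sum_ic_iq_iX_i$. We use $\|X\|_{\rm op}=O_p(\sqrt p)$ and $\|c\|_\infty=O(n^{-1/2})$ throughout.

**Step 1: swapping pairs.** Fix a unit vector $w$ and put $\xi_i=q_iX_i^\top w$. Let $\mathcal P$ be a set of disjoint ordered pairs of indices in the support of $c$.

Condition on the unordered pair of observations at each $(i,k)\in\mathcal P$, and on all unpaired observations. The orders within the pairs are then independent. A swap exchanges $\xi_i$ and $\xi_k$ and changes no other $\xi_l$. The log odds of the observed order are

$$D_{ik}=\log\frac{f(\varepsilon_i)f(\varepsilon_k)}{f(\varepsilon_i+d_{ik}X_i^\top\delta)\,f(\varepsilon_k-d_{ik}X_k^\top\delta)},\qquad d_{ik}=1\{i>\eta_m\}-1\{k>\eta_m\}.$$

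The conditional mean of $\xi_i-\xi_k$ is $(\xi_i-\xi_k)\tanh(D_{ik}/2)$, and its conditional variance is at most $(\xi_i-\xi_k)^2$. Therefore

$$\sum_{\mathcal P}(\xi_i-\xi_k)=\sum_{\mathcal P}(\xi_i-\xi_k)\tanh(D_{ik}/2)+O_{L^2}(\sqrt n). \tag{C.2}$$

Let $\alpha_i=\ell(\varepsilon_i)X_i^\top v$. By Assumption 2, Lemma 5(i) and the inequality $|\tanh x-x|\le x^2$,

$$\tanh(D_{ik}/2)=\tfrac12d_{ik}\kappa(\alpha_i-\alpha_k)+O_{L^2}(\kappa^2).$$

Substituting this into (C.2) costs $O_{L^1}(n\kappa^2)$. Next replace $\xi_i$ on the right by $\xi_i^0=q_i^0X_i^\top w$. By Cauchy–Schwarz this costs at most $\kappa\|q-q^0\|A_{\mathcal P}$, where $\mathbb EA_{\mathcal P}^2=O(n)$.

What remains is $\kappa\sum_{\mathcal P}d_{ik}\zeta_{ik}$, where

$$\zeta_{ik}=\tfrac12(\xi_i^0-\xi_k^0)(\alpha_i-\alpha_k).$$

This array is exchangeable and has bounded second moments. Let $\bar\zeta(w)$ be its average over all pairs. Squaring the identity $\sum_{i<k}(\zeta_{ik}-\bar\zeta)=0$ and taking expectations gives

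$$\mathbb E(\zeta_{12}-\bar\zeta)(\zeta_{34}-\bar\zeta)=O(1/n).$$

Hence $\sum_{\mathcal P}d_{ik}(\zeta_{ik}-\bar\zeta)=O_{L^2}(\sqrt n)$. All these moment bounds are uniform in $\mathcal P$.

Consider the polytope of vectors supported in the support of $c$, with entries in $[-1,1]$ and zero sum. Its vertices have entries in $\{-1,0,1\}$, so each has the form $\sum_{\mathcal P}(\mathrm e_i-\mathrm e_k)$, where $\mathrm e_i$ are the coordinate vectors. Write $c/\|c\|_\infty$ as a convex combination of vertices and average the preceding estimates. With (C.1), we obtain

$$w^\top T=\omega\kappa\,\bar\zeta(w)+O_p(1+\sqrt n\,\kappa\epsilon_n). \tag{C.3}$$

**Step 2: the drift.** The quantity $\bar\zeta(w)$ is the sample covariance of $\xi^0$ and $\alpha$. The average of the $\alpha_i$ is $O_p(n^{-1/2})$, so

$$\bar\zeta(w)=w^\top\mathsf Bv+O_p(n^{-1/2}),\qquad\mathsf B=\frac1n\sum_iq_i^0\ell(\varepsilon_i)X_iX_i^\top .$$

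The law of $\mathsf B$ is invariant under conjugation by orthogonal maps fixing $\beta^0$.

For $w=v$, we may therefore take $v$ to be independent of the data and uniform on the unit sphere of $(\beta^0)^\perp$. The conditional mean of $v^\top\mathsf Bv$ is then

$$n^{-1}\sum_iq_i^0\ell(\varepsilon_i)+o_p(1)=\sqrt J+o_p(1).$$

Its conditional variance is $O(\|\mathsf B\|_F^2/p^2)=O_p(1/n)$. Thus $\widehat a:=\bar\zeta(v)\to\sqrt J$.

For $w\perp v$, we may take $v$ uniform on the unit sphere of $\{\beta^0,w\}^\perp$. The conditional second moment of $w^\top\mathsf Bv$ is at most $\|\mathsf Bw\|^2/(p-2)=O_p(1/n)$. Thus $\bar\zeta(w)=O_p(n^{-1/2})$.

Let $\Pi$ be the projection on the span of $\beta_1,\dots,\beta_n$. This span has bounded dimension and contains $v$. Applying (C.3) to an orthonormal basis containing $v$ gives

$$\|\Pi T-\widehat a\,\omega\delta\|=O_p(1+\sqrt n\,\kappa\epsilon_n). \tag{C.4}$$

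**Step 3: the remaining directions.** The law of $T$ is invariant under orthogonal maps fixing every $\beta_i$. We may therefore write

$$(\mathrm I-\Pi)T=\widehat\sigma\,(\mathrm I-\Pi)G,\qquad G\sim N(0,\mathrm I_p),\quad\widehat\sigma\ge0.$$

By (C.4), $\|\Pi T\|=o_p(\sqrt p)$. To show that $\widehat\sigma\to1$, it is thus enough to prove $\|T\|^2/p\to1$.

By (C.1), replacing $q$ by $q^0$ changes $T$ by $o_p(\sqrt p)$. By exchangeability we may then replace $c$ by a uniform random permutation of its entries. Since $c$ takes at most three values, this permutation can be coupled with an i.i.d. sample $c'$ from those entries so that the two differ in $O_p(\sqrt n)$ places. This again changes $T$ by $o_p(\sqrt p)$.

The $c_i'$ are centered, have variance $1/n$, and are $O(n^{-1/2})$. Given the data, $\|X^\top(c'\circ q^0)\|^2/p$ has mean

$$n^{-1}\sum_i(q_i^0)^2\|X_i\|^2/p=1+o_p(1)$$

and variance $O(n^{-1}\|X\|_{\rm op}^4/p^2)=o_p(1)$. Hence $\widehat\sigma\to1$.

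The lemma follows with $R=\Pi T-\widehat a\,\omega\delta-\widehat\sigma\Pi G$. ∎

### Appendix C.2. Proof of Lemma 5

Taylor's theorem gives

$$e^{-x\ell(y)-C_fx^2/2}\le f(y+x)/f(y)\le e^{-x\ell(y)+C_fx^2/2}.$$

(i) Multiply the left inequality by $f(y)$. Integration in $y$ gives $\mathbb Ee^{-x\ell(\varepsilon)}\le e^{C_fx^2/2}$. Integration in $x$ gives $f\lesssim e^{-\ell^2/(2C_f)}$. This bounds $f$, $f'=-\ell f$ and $f''=(\ell^2-\ell')f$.

(ii) Put $x=\sqrt uZ$ and take expectations. For small $u$ this yields $|f_u/f-1|\lesssim u(1+\ell^2)e^{u\ell^2}$. Now use (i).

(iii) By Parseval's identity,

$$\int f_1\,dF_u=(2\pi)^{-1}\int|\widehat f(y)|^2e^{-(1+u)y^2/2}\,dy.$$

This has a continuous, strictly negative derivative in $u$. On the other hand, $|\int f_1\,d(F_u-F_{u'})|\le\|f_1'\|_{L^1}\|F_u-F_{u'}\|_\infty$.

(iv) If $f$ is log-concave, so is $f_u$, and $0\le\ell_u'\le1/u$. The standard identities $I=\int\ell_u'f_u$ and $dI/du=-\int(\ell_u')^2f_u$ give $(uI)'\ge0$.

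For the second case, note that $uI(u)$ is the Fisher information of $\varepsilon/\sqrt u+Z$. If $f$ is self-decomposable and $u<u'$, then $\varepsilon/\sqrt u$ has the law of $\varepsilon/\sqrt{u'}$ plus an independent variable. Convolution cannot increase Fisher information. ∎

### Appendix C.3. Proof of Lemma 6

Suppose first that $\rho'>0$ and $\gamma<\infty$. Starting from $u_0=\rho'$, define

$$J_t=I_K(u_t),\qquad\theta_t=\frac{\rho'J_t}{\rho'J_t+\gamma},\qquad u_{t+1}=\frac{\gamma\rho'}{\rho'J_t+\gamma}.$$

With $I$ in place of $I_K$, the update is a continuous nondecreasing map of $[0,\rho']$ into itself. Its iterates decrease to its largest fixed point, which is $u_*(\rho')$. By (2.2), there is a $t$ such that $J:=J_t\ge I(u_*(\rho'))-\epsilon$ for all large $K$.

**Step 1: deterministic weights.** Let $\bar\psi_t$ be the population version of (2.1) under $f_{u_t}$. Run Algorithm 1 with $(\bar\psi_t,J_t,\theta_t)$ in place of $(\psi_t,\widehat J_t,\widehat\theta_t)$. Put $A=X/\sqrt n$, $y^t=\varepsilon-z^t$, $x^{t+1}=\sqrt n(\widetilde\beta^t-\beta)$, $\theta_{-1}=0$, and

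$$g_t(y)=\bar\psi_t(\varepsilon-y)/J_t,\qquad e_t(x)=\theta_{t-1}x-(1-\theta_{t-1})\sqrt n\,\beta .$$

The iteration becomes

$$y^t=Ae_t(x^t)-\tfrac pn\theta_{t-1}\,g_{t-1}(y^{t-1}),\qquad x^{t+1}=A^\top g_t(y^t)+e_t(x^t).$$

We use the state evolution theorem [6, Theorem 1]. It concerns such recursions with i.i.d. $N(0,1/n)$ matrix entries, $p/n$ tending to a positive limit, and uniformly Lipschitz maps. The subtracted coefficients must be $n^{-1}$ times the expected divergences of the maps. The normalized inner products of the maps at Gaussian inputs must converge, and the variances below must be positive.

The conclusion is that every uniformly pseudo-Lipschitz function of $y^t$, or of $x^{t+1}$, differs by $o_p(1)$ from its expectation at a vector of i.i.d. centered Gaussians. The respective variances are $\lim n^{-1}\mathbb E\|e_t\|^2$ and $\lim n^{-1}\mathbb E\|g_t\|^2$.

Apply this conditionally on $\varepsilon$. The required limits exist almost surely, because $\bar\psi_t$ is bounded and Lipschitz and $e_t$ is affine. No moment of $\varepsilon$ is needed. By induction, the two variances are $u_t$ and $1/J_t$, since

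$$\theta_t^2\gamma/J_t+(1-\theta_t)^2\rho'=u_{t+1}.$$

The normalized expected divergence of $g_t$ tends to $-1$. Using this limit as the coefficient changes finitely many iterates by $o_p(\sqrt n)$.

It follows that averages of bounded Lipschitz functions of $z_i^t$ converge to their means under $f_{u_t}$, and that $\|\widetilde\beta^t\|^2\to\rho'+\gamma/J_t$. Moreover,

$$n^{-1}\sum_i\bar\psi_t(z_i^t)\ell(\varepsilon_i)\to\mathbb E\,\bar\psi_t(\varepsilon+\sqrt{u_t}Z)\ell(\varepsilon)=J_t. \tag{C.5}$$

**Step 2: learned weights.** Measure differences of states $(Y,z,\widehat\beta)$ in the norm $(\|Y\|+\|z\|)/\sqrt n+\|\widehat\beta\|$.

The Gram matrix and linear term in (2.1) are Lipschitz in $z$ for this norm. Their limits along the iterates of Step 1 are positive definite and nonzero, respectively. Also $\|A\|_{\rm op}$ is bounded with high probability, and $x\mapsto(1-p/(nx))_+$ is uniformly Lipschitz.

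Consequently, with high probability, each step of Algorithm 1 is Lipschitz and has bounded weights on a ball of fixed radius around the corresponding state of Step 1. At the center of that ball, the learned weights, $\widehat J_t$ and $\widehat\theta_t$ converge to their deterministic counterparts.

By induction over the fixed number of steps, the actual iterates differ from those of Step 1 by $o_p(1)$. Now (C.5) gives (i), and composing the Lipschitz bounds gives (ii).

If $\rho'=0$ or $\gamma=\infty$, take $t=0$ and $J=I_K(\rho')$. Only the first line of Algorithm 1 is involved, and $z^0=Y$ has i.i.d. entries. The same argument applies, with the law of large numbers in place of state evolution. ∎

### Appendix C.4. Proof of Lemma 7

Let a bar denote division by $\sqrt{2\Lambda}$. Use the threshold $x=\lfloor y\sqrt{2\Lambda}\rfloor$, with $y$ and a small $\epsilon>0$ chosen below.

Call a selected coordinate *useful* if $|\bar\mu_j|>\epsilon$ and $T_j\mu_j>0$. Let $N_+$ count the useful coordinates and $N_0$ the other selected ones. Let $N_-$ count the selected coordinates with $T_j\mu_j<0$. With high probability, every coordinate counted by $N_0$ has $|\bar G_j|>y-2\epsilon$.

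*Case 1: $a=0$ or $\|\bar\mu\|_\infty\ge2$.* For small $\epsilon$ we have $\|\bar\mu\|_\infty\ge1+4\epsilon$. Take $y=1+3\epsilon$. With high probability $N_0=0$ and the largest coordinate of $\mu$ is selected. Hence $w^\top\bar\mu\ge\epsilon$.

*Case 2: $a>0$ and $\|\bar\mu\|_\infty<2$.* Write $r_*=r_*(a)$ and take $y=\min\{2\sqrt{r_*},1\}$. Then

$$a-(y-\sqrt{r_*})^2=(1-y^2)/2\ge0. \tag{C.6}$$

Choose $r'$ with $r_*<r'<\min\{r,y^2\}$. At least $(r-r')s/4$ coordinates have $\bar\mu_j^2\ge r'$. With high probability, all of these with $\operatorname{sign}(\mu_j)\bar G_j>y-\sqrt{r'}+\epsilon$ are useful.

Binomial concentration and Markov's inequality now give, with high probability,

$$N_+\ge p^{\,a-(y-\sqrt{r'}+\epsilon)^2-o(1)},\qquad N_0\le p^{\,1-(y-2\epsilon)^2+o(1)},\qquad N_-\le p^{\,a-(y-2\epsilon)^2+o(1)}.$$

By (C.6), for small $\epsilon$ the first exponent is positive and $N_+\gg\sqrt{N_0}+N_-$. Therefore

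$$w^\top\bar\mu\ge\frac{\epsilon N_+-2N_-}{\sqrt{N_++N_0}}\to\infty .\qquad∎$$

### Appendix C.5. Proof of Lemma 8

We have $S=\mathbb E\{\ell(\varepsilon)\mid X,W\}$, so $\mathbb E\|c\circ S\|^2\le I(0)$.

Suppose first that $\gamma=\infty$, and let $\rho''<\rho'$. With high probability $\rho'XX^\top/p\succeq\rho''\mathrm I_n$. On that event, given $X$, the vector $W$ is the sum of a Gaussian vector and an independent vector $\varepsilon'$ with i.i.d. entries from $f_{\rho''}$. Hence $S=\mathbb E\{\ell_{\rho''}(\varepsilon')\mid X,W\}$. Jensen's inequality and the law of large numbers prove the claim with $I(\rho'')$. Let $\rho''\uparrow\rho'$.

Now let $\gamma<\infty$. Write $u_*=u_*(\rho')$, and let $h$ denote differential entropy.

**Step 1: the entropy limit under heavy tails.** Let $\xi$ be a real random variable with bounded density and $\mathbb E\log(1+|\xi|)<\infty$. Put $H_n(\xi)=n^{-1}h(Xb+\boldsymbol\xi\mid X)$, where $\boldsymbol\xi$ consists of i.i.d. copies of $\xi$. We claim that

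$$H_n(\xi)\to H(\xi):=\min_{0<u\le\rho'}\Big\{h(\xi+\sqrt uZ)+\frac\gamma2\Big(\log\frac{\rho'}u-1+\frac u{\rho'}\Big)\Big\}. \tag{C.7}$$

Suppose that $\xi$ is a bounded variable plus an independent nondegenerate Gaussian. The mutual information formula of [4, Theorem 1], specialized to a Gaussian prior and an additive channel, states that $p^{-1}\mathsf I(b;Xb+\boldsymbol\xi\mid X)$ converges to

$$\inf_{0\le u\le\rho'}\ \sup_{\lambda\ge0}\Big\{\tfrac12\log(1+\lambda\rho')-\tfrac12\lambda u+\gamma^{-1}\big[h(\xi+\sqrt uZ)-h(\xi)\big]\Big\}.$$

Evaluating the supremum gives (C.7) in this case. Two approximations remove the restrictions.

First, adding a discrete variable, dependent or not, changes differential entropy by at most its Shannon entropy. The variable $\lfloor\xi\rfloor1\{|\lfloor\xi\rfloor|>k\}$ has Shannon entropy tending to zero as $k\to\infty$, by the logarithmic moment. Subtracting it from $\xi$ leaves a bounded variable. Thus (C.7) holds for $\xi+\sqrt\tau Z'$, for each $\tau>0$ and an independent standard normal $Z'$.

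Second, by data processing, adding $\sqrt\tau Z'$ changes both sides of (C.7) by at most $h(\xi+\sqrt\tau Z')-h(\xi)$. This nonnegative quantity tends to zero with $\tau$. Indeed, $h(\xi)$ equals $\mathbb E\log\{\pi(1+\xi^2)\}$ minus the relative entropy to the Cauchy law, and relative entropy is lower semicontinuous. This proves (C.7).

For $\xi=\varepsilon$, de Bruijn's identity shows that the function minimized in (C.7) has derivative $\{I(u)-\gamma/u+\gamma/\rho'\}/2$. By Assumption 4, its unique minimizer is $u_*$.

**Step 2: from entropy to Fisher information.** We use a cross-entropy comparison in the spirit of [19]. For $0<\nu\le1/(2C_f)$, put $\varepsilon^\nu=\varepsilon-\nu\ell(\varepsilon)$. Its density is bounded by $2\|f\|_\infty$, so (C.7) applies to it.

Mixtures of log-convex functions are log-convex, so $\log\mathsf p(y)+C_f\|y\|^2/2$ is convex. Also $\mathbb E\,S^\top\ell(\varepsilon)=\mathbb E\|S\|^2$. Gibbs' inequality therefore gives

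$$nH_n(\varepsilon^\nu)\le-\mathbb E\log\mathsf p(W-\nu\ell(\varepsilon))\le nH_n(\varepsilon)-\nu\,\mathbb E\|S\|^2+\tfrac12C_f\nu^2nI(0).$$

Let $u_\nu$ attain $H(\varepsilon^\nu)$. Using $u_\nu$ as a trial point for $H(\varepsilon)$, we obtain

$$\limsup_n\frac{\mathbb E\|S\|^2}n\le\frac{h(\varepsilon+\sqrt{u_\nu}Z)-h(\varepsilon^\nu+\sqrt{u_\nu}Z)}\nu+O(\nu). \tag{C.8}$$

Let $\ell_u^\nu$ be the score of $\varepsilon^\nu+\sqrt uZ$. Its derivative and its second moment are at most $1/u$. The same cross-entropy argument in one dimension gives

$$h(\varepsilon+\sqrt uZ)-h(\varepsilon^\nu+\sqrt uZ)\le\nu\,\mathbb E\big\{\ell^\nu_u(\varepsilon^\nu+\sqrt uZ)\,\ell(\varepsilon)\big\}+\frac{\nu^2I(0)}{2u}. \tag{C.9}$$

Exchanging the roles of $\varepsilon$ and $\varepsilon^\nu$ shows that the entropy difference is $O(\nu)$, uniformly for $u$ bounded away from zero. The $u_\nu$ stay bounded away from zero because the densities are uniformly bounded. Hence $u_\nu\to u_*$ as $\nu\to0$.

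At $u=u_\nu$, the score in (C.9) is bounded in $L^2$ and converges almost surely to $\ell_{u_*}(\varepsilon+\sqrt{u_*}Z)$. The expectation in (C.9) therefore tends to $I(u_*)$. With (C.8),

$$\limsup_n\,n^{-1}\mathbb E\|S\|^2\le I(u_*). \tag{C.10}$$

**Step 3: concentration.** Fix $\epsilon>0$. Since $\|b\|^2\to\rho'$ in probability, Lemma 6 applies to $(X,W)$. Let $q$ be its score vector, set to zero when $\|q\|_\infty>C$.

Because $q$ is a function of $(X,W)$, uniform integrability gives

$$n^{-1}\mathbb E\,S^\top q=n^{-1}\mathbb E\,\ell(\varepsilon)^\top q\to\sqrt J.$$

By exchangeability, (C.10) and $\|q\|^2\le n$,

$$\mathbb E\|c\circ(S-\sqrt Jq)\|^2=n^{-1}\mathbb E\|S-\sqrt Jq\|^2\le I(u_*)-J+o(1)\le\epsilon+o(1).$$

In particular $J\le I(u_*)$.

Given the unordered entries of $q$, the variable $\|c\circ q\|^2$ has mean at most one and variance $O(1/n)$. The triangle inequality yields

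$$\limsup_n\mathbb E\big(\|c\circ S\|-\sqrt{I(u_*)}\big)_+\le\sqrt\epsilon .$$

Since $\epsilon$ is arbitrary, the lemma follows. ∎
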